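# Is Adversarial Regularization Enough? Lower Bounds for Model-based RL with Robustly Regularized Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust regularization penalizes the largest squared change of a value function under a small state perturbation. Zheng et al. (2023) proposed it as a substitute for model ensembles and observed that it outperforms random perturbations. We study how much model error such penalties can absorb. We consider deterministic dynamics on the $d$-dimensional torus, a Lipschitz optimal value function, uniform data, exact regression over all functions, and a model of mean error $\epsilon$. We assume no concentrability.

We show that robust regularization can fail even when its inner maximization is exact. For every discount $\gamma>1/3$, weight $\lambda<(3\gamma-1)/4$ and small radius, an arbitrarily small model error causes a constant value error from every initialization. The threshold $1/3$ is sharp. Penalizing the largest increase and the largest decrease separately removes this failure. For $d\ge3$, the best error attainable with $k$ perturbations drawn independently of the state and the critic is then of order
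$$\max\{\epsilon^{1/(d+1)},\ \epsilon^{2/(3d)}k^{-(d-2)/(3d)}\}.$$
The first term is optimal among all planners that see only the reward and the model. No single-perturbation random-noise penalty attains it.

## 1 Introduction

A planner that uses a learned model evaluates its critic at slightly wrong states. If the critic is steep there, a small prediction error becomes a large Bellman error. Zheng et al. (2023) therefore regularize the local Lipschitz constant of the critic. Their best method, *robust regularization*, adds the worst squared change of the critic over a small ball to the regression loss. In their ablation, a uniformly random perturbation works much less well.

Their error bound does not analyze this penalty. It assumes a locally Lipschitz function class, and it contains a concentrability constant and the regression errors along the run. With deterministic dynamics the concentrability constant is easily infinite, for example when some policy drives all states to one goal. The model can then be badly wrong on a set that has almost no data but is visited often. The regularizer has to remove the resulting spike in the regression target.

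We ask which penalties do so, and at what rate. Our contributions, all in the idealized setting of Section 2, are the following.

**(1)** We construct instances on which exact robust regularization amplifies an arbitrarily small model error to a constant, whenever $\gamma>1/3$, $\lambda<(3\gamma-1)/4$ and the radius is small. For $\gamma<1/3$, a suitable radius gives the optimal rate up to a logarithm.

**(2)** For $d\ge3$, we prove a lower bound for penalties built from $k$ oblivious perturbations, whatever their joint law and weight. At $k=1$ it separates random noise from the optimal rate.

**(3)** For $d\ge3$, we give a modified penalty that matches this lower bound for every $k$ and every $\gamma$. Its guarantee contains no concentrability constant and no regression error.

## 2 Preliminaries and Background

**Model-based reinforcement learning.** The state space is the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with the $\ell_\infty$ distance $|\cdot|$. Data are uniform on it. There are two actions, deterministic dynamics $f$, a known bounded reward $r$, and a discount $\gamma\in(0,1)$. A model is a transition kernel $\hat{\mathcal P}$, with Bellman operator
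$$\widehat{\mathcal T}Q(s,a)=r(s,a)+\gamma\int\max_{a'}Q(s',a')\,\hat{\mathcal P}(ds'|s,a).$$

**Assumption 2.1 (Lipschitz optimal value).** Each $Q^*(\cdot,a)$ is 1-Lipschitz.

**Assumption 2.2 (Mean model error).** For each action $a$,
$$\iint|s'-f(s,a)|\,\hat{\mathcal P}(ds'|s,a)\,ds\le\epsilon .$$
Also, each null set has $\hat{\mathcal P}(\cdot|s,a)$-probability zero for almost every $s$.

The last condition makes $\widehat{\mathcal T}$ well defined on functions given almost everywhere. We call a triple $(f,r,\hat{\mathcal P})$ satisfying both assumptions an *$\epsilon$-instance*. For $p\in\{1,\infty\}$, put
$$\mathrm{err}_p(Q)=\max_a\|Q(\cdot,a)-Q^*(\cdot,a)\|_{L^p}.$$
Our lower bounds are for $\mathrm{err}_1$ and our upper bounds are for $\mathrm{err}_\infty$.

**Regularized value iteration.** Starting from a bounded $Q_0$, let
$$Q_{n+1}(\cdot,a)=\Pi\big(\widehat{\mathcal T}Q_n(\cdot,a)\big),\qquad \Pi g=\arg\min_{u\in L^2}\ \|u-g\|_2^2+\mathcal R(u).$$

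**Perturbation penalties.** Given perturbations $\xi_1,\dots,\xi_k$, define
$$D^+u(s)=\sup_j\big(u(s+\xi_j)-u(s)\big)_+,\qquad D^-u=D^+(-u).$$
Let the $\xi_j$ be independent and uniform on $[-\sigma,\sigma]^d$, and let $\lambda>0$. We consider
$$\mathcal R_{\max}(u)=\lambda\int\mathbb E\max(D^+u,D^-u)^2\,ds,\qquad 
\mathcal R_{\rm split}(u)=\lambda\int\mathbb E\big[(D^+u)^2+(D^-u)^2\big]ds .$$

For $k=\infty$, the supremum is the essential supremum over the ball. Then $\mathcal R_{\max}$ is robust regularization with exact inner maximization and with the action held fixed. For $k=1$, both penalties equal the uniform-noise penalty.

These penalties are convex and lower semicontinuous, so $\Pi g$ is unique. The map $\Pi$ commutes with adding constants and with scalar multiplication, and it preserves the mean. It also satisfies $\|\Pi g\|_\infty\le\|g\|_\infty$, because clipping increases neither term of the objective.

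## 3 Limits of Perturbation Penalties in Model-based RL

### 3.1 Key Insight: A Spike Can Hide Behind a Decoy

An adversarial penalty looks well suited to removing spikes. Every state within distance $\sigma$ of a spike can select it as its worst perturbation, so a tiny set incurs the penalty of a whole ball.

However, $\mathcal R_{\max}$ lets each state select only one point. Suppose the critic equals $\theta>0$ on a plateau of radius $\sigma$ and $-\theta$ just outside. Every plateau state already sees a drop of $2\theta$. A spike at the center can therefore reach $3\theta$ without increasing their penalty.

We will see that targets $\pm\alpha$ produce such a pattern with $\theta=\alpha/(1+4\lambda)$. If the dynamics lead into the spikes, each iteration multiplies the error by about $3\gamma/(1+4\lambda)$.

### 3.2 Error of Value Iteration with Robust Regularization

**Theorem 3.1.** Let $d\ge1$, and use $\mathcal R_{\max}$ with $k=\infty$.

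**(a)** There are absolute constants $c,\sigma_0>0$ with the following property. If $\gamma>1/3$, $0<\lambda<(3\gamma-1)/4$ and $0<\sigma\le\sigma_0$, then for every $\epsilon>0$ there is an $\epsilon$-instance on which, for every bounded $Q_0$,
$$\limsup_n\mathrm{err}_1(Q_n)\ge c\,(3\gamma-1-4\lambda).$$

**(b)** If $\gamma<1/3$, $\lambda>0$ and $0<\sigma\le1/4$, then on every $\epsilon$-instance
$$\limsup_n\mathrm{err}_\infty(Q_n)\le\frac{C_{d,\lambda}\log(1/\sigma)}{1-3\gamma}\Big(\sigma+\frac{\epsilon}{\sigma^d}\Big).$$

**Remarks.**

**(1)** Part (a) holds even for $Q_0=Q^*$, and the error is averaged over the data distribution. Its lower bound depends on neither $\epsilon$ nor $\sigma$.

**(2)** At $\gamma=0.99$, part (a) covers all $\lambda\le0.49$. This includes two of the three weights searched by Zheng et al., provided the two losses are normalized alike.

### 3.3 Lower Bounds for Planners and for Random Perturbations

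We first record a benchmark for all methods.

**Proposition 3.2.** Let $0<\epsilon\le1$. For every map from $(r,\hat{\mathcal P})$ to a function $Q$, some $\epsilon$-instance has
$$\mathrm{err}_1(Q)\ge\frac{\gamma^2\,\epsilon^{1/(d+1)}}{32(1-\gamma)}.$$

Next, fix a finite $k$ and let $\Lambda$ be *any* finite measure on $k$-tuples of perturbations. In either penalty, replace $\lambda\,\mathbb E$ by integration against $\Lambda$, and let $\lambda$ denote its total mass. We call the result an *oblivious $k$-point penalty*. This family allows correlated, anisotropic and multiscale noise. Define
$$\eta_k(\epsilon)=\max\Big\{\epsilon^{\frac1{d+1}},\ \epsilon^{\frac2{3d}}\,k^{-\frac{d-2}{3d}}\Big\}.$$

**Theorem 3.3.** Let $d\ge3$ and $0<\epsilon\le4^{-(d+1)}$. For every oblivious $k$-point penalty and every bounded $Q_0$, some $\epsilon$-instance has
$$\limsup_n\mathrm{err}_1(Q_n)\ge c_{d,\gamma}\max\Big\{\eta_k(\epsilon),\ \frac1{1+\lambda k}\Big\}.$$

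**Tradeoff between bias and spike removal.** With fixed $\lambda$ and $k$, the worst-case error does not vanish as $\epsilon\to0$. Increasing $\lambda$ suppresses spikes, but it also flattens $Q^*$. With one random perturbation, no balance of the two effects improves on $\epsilon^{2/(3d)}$.

## 4 Method: Split Regularization

The penalty $\mathcal R_{\rm split}$ selects the largest increase and the largest decrease separately. A low point can then no longer conceal a high one.

**Theorem 4.1.** Let $d\ge3$, $1\le k\le\infty$, $\lambda\ge1$, $0<\sigma\le1/4$ and $\sigma\sqrt\lambda\le1$. With $\mathcal R_{\rm split}$, every $\epsilon$-instance satisfies
$$\mathrm{err}_\infty(Q_n)\le\gamma^n\,\mathrm{err}_\infty(Q_0)+\frac{C_d}{1-\gamma}\Big(\sigma\sqrt\lambda+\frac{\epsilon}{\lambda\sigma^d}+\frac1{\lambda k}\Big).$$
For $0<\epsilon\le4^{-(d+1)}$, suitable $\sigma$ and $\lambda$ make the expression in parentheses at most $3\eta_k(\epsilon)$.

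Thus Theorem 3.3 is tight for every $k$, up to constants depending on $d$ and $\gamma$. Among oblivious penalties, order $\epsilon^{-1/(d+1)}$ perturbations are necessary and sufficient for the optimal rate. With that many, Theorem 4.1 also matches the horizon factor $1/(1-\gamma)$ of Proposition 3.2. The two penalties differ by at most a factor of two in value, yet only the split one is consistent in the regime of Theorem 3.1(a).

## 5 Related Work

**Error bounds for value iteration.** The closest work is Zheng et al. (2023), which builds on the error propagation of Munos and Szepesvári (2008) and Farahmand (2018). Asadi et al. (2018) and Dann et al. (2026) control model error through Lipschitz value functions. Instability caused by a restricted function class is classical (Tsitsiklis and Van Roy, 1996). In Theorem 3.1 the class is unrestricted, and the amplification comes from the penalty.

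Averaging operators are stable (Gordon, 1995; see Wang, 2026, for a recent construction). Local averaging of the targets already gives the exponent $1/(d+1)$, so we do not claim that benchmark as new in itself. Our results concern what penalties can achieve, and we know of no earlier sharp rates for them under model error.

**Perturbation penalties.** Adversarial smoothness penalties appear in Miyato et al. (2019) and, for RL, in Shen et al. (2020). Gong et al. (2021) train on the worst of several random perturbations. Bungert et al. (2023) describe adversarial classification through a nonlocal functional with separate ascent and descent terms.

That quadratic smoothness penalties tolerate spikes is known in semi-supervised learning (Nadler et al., 2009; El Alaoui et al., 2016). This idea underlies the case $k=1$ of Theorem 3.3. Our upper bounds adapt the truncation method of De Giorgi and Stampacchia (Stampacchia, 1965) and use the Fourier argument of Nash (1958).

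## 6 Conclusion and Discussion

In our setting, exact inner maximization does not make robust regularization consistent. Separating increases from decreases does, and for $d\ge3$ the optimal rate is then an explicit function of the number of perturbations.

Several restrictions remain. We assume exact regression and uniform data, and we do not analyze gradient-based attacks such as FGSM. The hard instances may have discontinuous dynamics and rewards, and their models are stochastic kernels. For $\mathcal R_{\max}$, we leave open the case $\gamma\ge1/3$ with $\lambda\ge(3\gamma-1)/4$, and we do not claim that the range of weights in Theorem 3.1(a) is maximal.

# Supplementary Material

## A Additional Notation and Basic Facts

Pointwise statements hold almost everywhere. Write $V_n=\max_aQ_n(\cdot,a)$ and $V^*=\max_aQ^*(\cdot,a)$. For a pair $(s,y)$ with $|y-s|\le\sigma$, write $\Delta u=u(y)-u(s)$.

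**Targets.** Let $v=Q^*(\cdot,a)$ and $g=\widehat{\mathcal T}Q_n(\cdot,a)$. Then
$$g-v=\gamma\hat{\mathcal P}(V_n-V^*)+\gamma(\hat{\mathcal P}V^*-V^*\circ f).$$
Since $V^*$ is 1-Lipschitz, with $\mu=\gamma\,\mathrm{err}_\infty(Q_n)$ we get
$$|g-v|\le\mu+e,\qquad 0\le e\le1,\qquad \textstyle\int e\le\epsilon. \tag{1}$$

**Truncation.** Let $w=u-z$, let $\psi$ be nondecreasing and 1-Lipschitz, and put $\tilde u=u-\psi(w)$. The increment of $w-\psi(w)$ lies between $0$ and $\Delta w$. Hence
$$\Delta\tilde u\ \text{ lies between }\ \Delta u\ \text{ and }\ \Delta z. \tag{2}$$

## B Proof of Theorem 3.1

Let $O_u(s)=\operatorname{ess\,sup}_{|y-s|\le\sigma}|u(y)-u(s)|$, so that $\mathcal R_{\max}(u)=\lambda\int O_u^2$.

### B.1 The upper bound

**Lemma B.1.** If $v$ is 1-Lipschitz, $g$ satisfies (1) and $\sigma\le1/4$, then
$$\|\Pi g-v\|_\infty\le3\mu+C_d\log(1/\sigma)\big((1+\sqrt\lambda)\sigma+(1+\lambda^{-1})\epsilon\sigma^{-d}\big).$$

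*Proof.* Put $u=\Pi g$, $w=u-v$, $M=\|w\|_\infty$ and $\Gamma(t)=|\{|w|>t\}|$. For $t\ge\mu$, use
$$\psi(x)=\operatorname{sign}(x)\min\{(|x|-t)_+,h\},\qquad \tilde u=u-\psi(w).$$
By (2), $O_{\tilde u}^2\le O_u^2+\sigma^2$.

If $|w(s)|\le t-\sigma$, then in fact $O_{\tilde u}(s)\le O_u(s)$. Indeed, $w(y)>t$ implies $0\le\Delta\tilde u\le\Delta u$, the case $w(y)<-t$ is symmetric, and otherwise $\Delta\tilde u=\Delta u$.

By (1),
$$(\tilde u-g)^2-(u-g)^2\le2e|\psi(w)|-\psi(w)^2 .$$
Minimality of $u$ therefore gives
$$h^2\,\Gamma(t+h)\le2\epsilon h+\lambda\sigma^2\,\Gamma(t-\sigma).$$
Take $h=2\sqrt\lambda\,\sigma+8\epsilon\sigma^{-d}$. Then $\Gamma(t+h)\le\sigma^d/4+\Gamma(t-\sigma)/4$. After $N=\lceil\log_4(2\sigma^{-d})\rceil$ steps, $\Gamma(t_1)\le\sigma^d$ for $t_1=\mu+N(h+\sigma)$.

Put $T=t_1+\sigma$ and suppose $M>3T$. Now truncate with $t=T$ and $h=\infty$. Given $M'\in(3T,M)$, choose a density point of $\{|w|>M'\}$. Its $\sigma$-ball contains a set of measure at least $\sigma^d$ on which $|w|\le t_1$. On that set $O_u\ge M'-T$ and $O_{\tilde u}\le2T$. Using minimality and letting $M'\to M$,
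$$\lambda\sigma^d(M-3T)(M+T)\le2\epsilon M+\lambda\sigma^{d+2}.$$
Hence $M\le3T+2\epsilon/(\lambda\sigma^d)+\sigma$. ∎

Part (b) follows by iterating this bound with $\mu=\gamma\,\mathrm{err}_\infty(Q_n)$.

### B.2 The decoy

Work on the circle, with $\sigma\le1/20$ and $0<\delta<\min(\sigma/2,1/100)$. A *dipole* is an interval of length at most $2\sigma$, with sign $\chi=+1$ on one half and $\chi=-1$ on the other. Starting at $-2\sigma$, place consecutively
$$(-,+),\quad J^+,\quad(+,-),\quad J^-,\quad(-,+).$$
These three dipoles have length $2\sigma$. The intervals $J^\pm$ have length $\delta$, so $J^+=(0,\delta)$. Tile the rest of the circle with dipoles, and set $\chi=0$ on $J^\pm$. Every dipole point within distance $\sigma$ of $J^\pm$ has sign $\pm1$, respectively.

**Lemma B.2.** Let
$$g=m+\alpha\chi+B^+\mathbf 1_{J^+}-B^-\mathbf 1_{J^-},\qquad u=\Pi g-m,$$
and put $\theta=\alpha/(1+4\lambda)$ and $H=\theta+2|\theta|$. Fix $\sigma$ and $\lambda$. As $\delta\to0$, uniformly over bounded $\alpha$ and $B^\pm$:

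1. $\|u-\theta\chi\|_2=o(1)$.
2. $\pm u\le H+o(1)$ on $J^\pm$.
3. If both $B^\pm-H\ge1/20$, then the averages $\beta^\pm$ of $\pm u$ over $J^\pm$ satisfy $\beta^\pm\ge H-80\lambda\theta^2-o(1)$.

*Proof.* Take $m=0$. Match the two halves of each dipole by translation. Consider a matched pair with $\chi(s)=1$ and $\chi(s')=-1$, and put $p=u(s)-u(s')$. Both $O_u(s)$ and $O_u(s')$ are at least $|p|$. The pair contributes exactly the following to the objective:
$$\begin{aligned}
2\big[(\theta-\alpha)^2+4\lambda\theta^2\big]&+(u(s)-\theta)^2+(u(s')+\theta)^2+2\lambda(p-2\theta)^2\\
&+\lambda\big(O_u(s)^2+O_u(s')^2-2p^2\big).
\end{aligned}$$
All terms after the first are nonnegative. Let $\Xi$ be their integral over the pairs.

The competitor $\varphi=\theta\chi+H(\mathbf 1_{J^+}-\mathbf 1_{J^-})$ has $O_\varphi\le2|\theta|$ everywhere. Comparing objectives, and using Jensen's inequality on $J^\pm$, gives
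$$\Xi+\delta\sum_\pm(B^\pm-\beta^\pm)^2\le\delta\Big[\sum_\pm(B^\pm-H)^2+8\lambda\theta^2\Big]. \tag{3}$$
So $\Xi=O(\delta)$. Since $u$ is bounded, this proves claim 1.

It also follows that a positive-measure set of $s\in(-\sigma/2,0)$ satisfies $u(s)\le\theta+o(1)$ and $O_u(s)\le2|\theta|+o(1)$. All of $J^+$ is within distance $\sigma$ of these points. This proves claim 2 on $J^+$, and $J^-$ is symmetric.

By claim 2, $(B^--\beta^-)^2\ge(B^--H)^2-o(1)$. Then (3) yields
$$(B^+-\beta^+)^2\le(B^+-H)^2+8\lambda\theta^2+o(1).$$
Taking square roots proves claim 3 for $\beta^+$. The same argument applies to $\beta^-$. ∎

### B.3 Proof of part (a)

Put $c_0=(3\gamma-1-4\lambda)/6000\le1/3000$. It suffices to treat $\epsilon\le c_0(1-\gamma)/2$.

First let $d=1$ and $v(s)=|s|-1/4$. By Lemma B.1 with $\mu=\epsilon=0$, there is an absolute $\sigma_0\le1/20$ such that $\|\Pi v-v\|_\infty\le1/100$ whenever $\sigma\le\sigma_0$ and $\lambda\le1/2$.

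**The instance.** Let $X=(1/2-\delta,1/2)$, choose $s^\pm\in J^\pm$, and write $U_I$ for the uniform law on $I$.

| Action | States | True successor | Model |
|---|---|---|---|
| 1 | $\chi=+1$ | $s^+$ | $(1-\epsilon)U_{J^+}+\epsilon U_X$ |
| 1 | $\chi=-1$ | $s^-$ | $U_{J^-}$ |
| 1 | $J^+$ | $s^+$ | $U_X$ |
| 1 | $J^-$ | $1/2$ | $U_{J^-}$ |
| 2 | all | $s^+$ | $U_{J^+}$ |

Set $r(\cdot,1)=-(\gamma/4)\mathbf 1_{J^-}$ and $r(\cdot,2)=v$. Since $v\le-0.13$ on $J^\pm$ and $v(1/2)=1/4$, the Bellman equation is solved by $Q^*(\cdot,1)=0$ and $Q^*(\cdot,2)=v$. The mean model error is at most $2\delta+\epsilon/4$, which is below $\epsilon$ for small $\delta$.

**The recursion.** From any bounded $Q_0$, eventually $|Q_n|\le1/(1-\gamma)$. Let $p_n,q_n,x_n$ be the averages of $V_n$ over $J^+,J^-,X$. The target for action 1 has the form in Lemma B.2, with
$$m_n+\alpha_n=\gamma\big(p_n+\epsilon(x_n-p_n)\big),\qquad m_n-\alpha_n=\gamma q_n,$$
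$$B_n^+=\gamma x_n-m_n,\qquad B_n^-=\alpha_n+\gamma/4 .$$
These parameters are eventually bounded independently of $Q_0$. We may therefore fix $\delta$ so small that all the $o(1)$ terms below are as small as needed.

Suppose $\|Q_n(\cdot,1)\|_1\le c_0$ for all large $n$. Claim 1 gives $|m_n|,|\theta_n|\le2c_0$. Hence $|\alpha_n|\le6c_0$, $H_n\le6c_0$ and $|\gamma p_n|\le9c_0$.

Consequently $Q_{n+1}(\cdot,2)=\Pi v+\gamma p_n$ is within $1/50$ of $v$. For large $n$ this gives
$$x_n\ge0.22,\qquad x_n-p_n\ge1/5,\qquad B_n^\pm-H_n\ge1/20.$$

On $J^-$ we have $Q_{n+1}(\cdot,2)\le-0.11$, while claim 2 gives $Q_{n+1}(\cdot,1)\ge-8c_0-o(1)$. So $V_{n+1}=Q_{n+1}(\cdot,1)$ on $J^-$. Also $V_{n+1}\ge Q_{n+1}(\cdot,1)$ on $J^+$. Claim 3 now gives
$$p_{n+1}-q_{n+1}\ge2\big(H_n-80c_0|\theta_n|\big)-o(1).$$

If $\theta_n\ge0$, then $H_n=3\theta_n$, and $\gamma(3-80c_0)\ge1+4\lambda$ by the choice of $c_0$. If $\theta_n<0$, then $H_n-80c_0|\theta_n|\ge0$. In both cases
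$$\alpha_{n+1}=\tfrac\gamma2\big(p_{n+1}-q_{n+1}+\epsilon(x_{n+1}-p_{n+1})\big)\ge(\alpha_n)_++\tfrac{\gamma\epsilon}{10}-o(1)\ge\alpha_n+\tfrac\epsilon{40}.$$
This contradicts the boundedness of $\alpha_n$. Hence $\limsup_n\mathrm{err}_1(Q_n)\ge c_0$.

For $d>1$, use this construction in the first coordinate. Let the other coordinates of the true successor be $0$, and let those of the model be uniform on $[0,\delta]^{d-1}$. All targets depend only on the first coordinate. By uniqueness, so do their fits, and the same proof applies. ∎

## C Proofs of the Lower Bounds in Section 3.3

### C.1 Proof of Proposition 3.2

Let the two actions be identical. Put
$$v(s)=|s_1|/2,\qquad s_0=\tfrac14e_1,\qquad r=v-\gamma v(s_0),$$
and let the model be uniform on the cube of side $\epsilon/2$ centered at $s_0$. With dynamics $f\equiv s_0$, the optimal value is $v$.

Now let $h=(\epsilon/2)^{1/(d+1)}/4$ and $z(s)=\min\{h,(2h-|s-s_0|)_+\}$. With dynamics $f(s)=s_0+z(s)e_1$, substitution in the Bellman equation shows that the optimal value is
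$$v+\frac{\gamma z}2+\frac{\gamma^2h}{2(1-\gamma)}.$$
Both values are 1-Lipschitz, and both model errors are at most $\epsilon/2+h(4h)^d\le\epsilon$. The two instances share their reward and model, but their values differ everywhere by at least $\gamma^2h/(2(1-\gamma))$. Any output has at least half this error on one of them. ∎

### C.2 Proof of Theorem 3.3

Here $\lesssim$ hides constants depending on $d$ and $\gamma$. Let $\eta$ be any number larger than the supremum of $\limsup_n\mathrm{err}_1(Q_n)$ over $\epsilon$-instances. We may assume that $\eta$ is below a small constant. Proposition 3.2 gives $\eta\gtrsim\epsilon^{1/(d+1)}\ge\epsilon$.

The penalty is homogeneous of degree two. Optimality under rescaling therefore gives $\langle g-\Pi g,\Pi g\rangle=\mathcal R(\Pi g)$, and so
$$\langle g-\Pi g,g\rangle=\min_u\big\{\|u-g\|_2^2+\mathcal R(u)\big\}. \tag{4}$$
For each tuple, let $\xi_*$ be its longest perturbation, with ties broken by index.

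**Step 1: small bias limits the penalty.** For an integer $\nu\ge1$ and a coordinate $i$, let $v(s)=\cos(2\pi\nu s_i)/(2\pi\nu)$. Take identical actions, $f\equiv0$, $r=v-\gamma v(0)$, and a model uniform on a cube of side $\epsilon$ at the origin. Then $Q^*=v$, and every iterate after $Q_0$ is $\Pi v$ plus a constant.

We have $\mathcal R(u)\ge\iint(u(s+\xi_*)-u(s))^2\,ds\,d\Lambda$. At the frequency of $v$, this quadratic form has Fourier multiplier
$$\phi=\int4\sin^2(\pi\nu\xi_{*,i})\,d\Lambda .$$
Since $v$ has mean zero, (4) gives
$$\eta\ge\frac{\langle v-\Pi v,v\rangle}{\|v\|_\infty}\ge\frac1{4\pi\nu}\cdot\frac\phi{1+\phi}.$$
Thus $\phi\le1$ for all $\nu\le N=\lfloor1/(8\pi\eta)\rfloor$. Average over $\nu$ and sum over $i$, using the elementary bound
$$\frac1N\sum_{\nu\le N}\sin^2(\pi\nu x)\gtrsim\min(1,N^2x^2)\qquad(|x|\le1/2).$$
This yields
$$\int\min(|\xi_*|,\eta)^2\,d\Lambda\lesssim\eta^2. \tag{5}$$

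**Step 2: small error requires removing a spike.** Let $J$ be the cube of side $\ell=\epsilon^{1/d}$ centered at the origin, and let $\kappa$ be the average of $\Pi\mathbf 1_J$ over $J$. Choose a subcube $J'\subset J$, of side at most $\epsilon/2$, on which the average is at least $\kappa$.

Let $v(s)=|s_1|-1/4$ and $X=\{v\ge1/8\}$, so that $|X|=1/4$. Set $r(\cdot,1)=0$ and $r(\cdot,2)=v$, and send all true transitions to the center of $J'$. Then $Q^*(\cdot,1)=0$ and $Q^*(\cdot,2)=v$. The model predicts $U_{J'}$, except that it predicts $U_X$ for action 1 on $J$. This is an $\epsilon$-instance.

Let $p_n$ and $x_n$ be the averages of $V_n$ over $J'$ and $X$. Then
$$Q_{n+1}(\cdot,1)=\gamma p_n+\gamma(x_n-p_n)\,\Pi\mathbf 1_J .$$
For large $n$, the small mean error gives $x_n\in[1/10,1/2]$. The mean of the display is $\gamma((1-\epsilon)p_n+\epsilon x_n)$, so $|p_n|\lesssim\eta$ and $x_n-p_n\ge1/20$. Averaging over $J'$ gives $p_{n+1}\ge\gamma p_n+\gamma\kappa/20$. Therefore
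$$\kappa\lesssim\eta. \tag{6}$$

**Step 3: the spike cannot be removed.** Choose a $(2/\ell)$-Lipschitz function $0\le\varphi\le1$ that equals $1$ on $J$ and vanishes outside the doubled cube. Testing (4) for $g=\mathbf 1_J$ with multiples of $\varphi$ gives
$$\kappa\ge\frac{\epsilon}{\|\varphi\|_2^2+\mathcal R(\varphi)}. \tag{7}$$
An increment of $\varphi$ is nonzero only if one of its endpoints lies in the doubled cube. So each tuple contributes to $\mathcal R(\varphi)$ at most
$$2\min(1,2|\xi_*|/\ell)^2\,\min\big\{(2\ell+2|\xi_*|)^d,\ (k+1)(2\ell)^d\big\}. \tag{8}$$
In particular $\mathcal R(\varphi)\lesssim\lambda k\epsilon$. Then (6) and (7) give $\eta\gtrsim1/(1+\lambda k)$.

If $k\ge\epsilon^{-1/(d+1)}$, then $\eta_k(\epsilon)=\epsilon^{1/(d+1)}$ and we are done. Otherwise put $\bar\ell=(k\epsilon)^{1/d}$, so that $\ell\le\bar\ell\le\epsilon^{1/(d+1)}\lesssim\eta$.

Consider separately $|\xi_*|\le\ell$, $\ell<|\xi_*|\le\bar\ell$ and $|\xi_*|>\bar\ell$. In each case, (8) is $\lesssim\min(|\xi_*|,\bar\ell)^2\,\bar\ell^{\,d-2}$. By (5),
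$$\|\varphi\|_2^2+\mathcal R(\varphi)\lesssim\eta^2\bar\ell^{\,d-2}.$$
Now (6) and (7) give $\eta^3\gtrsim\epsilon/\bar\ell^{\,d-2}=\epsilon^{2/d}k^{-(d-2)/d}$. ∎

## D Proof of Theorem 4.1

Here constants depend only on $d$. Put
$$b=\sigma\sqrt\lambda,\qquad \eta=b+\frac\epsilon{\lambda\sigma^d}+\frac1{\lambda k}.$$
We show that (1) implies $\|\Pi g-v\|_\infty\le\mu+C\eta$. Iterating this gives the error bound. By symmetry, it suffices to bound $M=\operatorname{ess\,sup}(u-v-\mu)$ for $u=\Pi g$, and we may assume $M>0$.

**Localization.** Choose a density point $s_0$ of $\{u-v-\mu>3M/4\}$. Define
$$z=v+\mu+|\cdot-s_0|,\qquad w=u-z,\qquad \Gamma(t)=|\{w>t\}|,\qquad\omega=2\sigma.$$
Then $g\le z+e$, $|\Delta z|\le\omega$, $\operatorname{ess\,sup}w\ge M/2$ and $\Gamma(0)\le(2M)^d$.

**An energy inequality.** For $t\ge0$ and $h>0$, let
$$\psi(x)=\min\{(x-t)_+,h\},\qquad \tilde u=u-\psi(w),\qquad G=D^+(\psi(w)).$$
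We compare the objectives at $u$ and $\tilde u$.

First, if $(\Delta\tilde u)_+>(\Delta u)_+$, then $\psi(w)$ decreases along the pair, so $w(s)>t$. If $(\Delta\tilde u)_->(\Delta u)_-$, then $w(y)>t$ and $\Delta(w-\psi(w))<\omega$, so $w(s)>t-\omega$. Together with (2), this gives
$$(D^\pm\tilde u)^2\le(D^\pm u)^2+\omega^2\,\mathbf 1\{w(s)>t-\omega\}.$$

Second, $\psi$ and $x\mapsto x-\psi(x)$ are continuous and nondecreasing. Hence $D^+(w-\psi(w))=D^+w-G$. When $G\ge4\omega$, it follows that
$$(D^+u)^2-(D^+\tilde u)^2\ge(D^+w-\omega)^2-(D^+w-G+\omega)^2\ge G^2/2 .$$
This is the step that fails for $\mathcal R_{\max}$.

Third, $(\tilde u-g)^2-(u-g)^2\le2e\psi(w)-\psi(w)^2$. Minimality of $u$ now gives
$$\int\psi(w)^2+\frac\lambda2\int\mathbb E\,G^2\mathbf 1\{G\ge4\omega\}\le2\epsilon h+2\lambda\omega^2\,\Gamma(t-\omega). \tag{9}$$

**Step 1: reduce the level set to measure $\sigma^d$.** Let $\Delta_1$ denote the increment along $\xi_1$. If $F$ is supported on a set of measure at most $\ell^d$, with $\ell\ge\sigma$, then
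$$\int F^2+\lambda\int\mathbb E(\Delta_1F)^2\ge c\,(1+b^2/\ell^2)\int F^2. \tag{10}$$
For $\ell\ge1/6$ this follows from $b\le1$. Otherwise, use $|\hat F(\nu)|^2\le\ell^d\|F\|_2^2$. The frequencies with $|\nu|\le1/(6\ell)$ number at most $(2\ell)^{-d}$, so they carry at most half of $\|F\|_2^2$. At all other frequencies,
$$\mathbb E|e^{2\pi i\nu\cdot\xi_1}-1|^2\ge c\min(1,\sigma^2|\nu|^2)\ge c'\sigma^2/\ell^2 .$$
This proves (10).

Suppose $\Gamma(t-\omega)\le\ell^d$ and $h\ge8\omega$, and take $F=(\psi(w)-4\omega)_+$. We always have $(\Delta_1F)_+\le G$. If $G<4\omega$ and $\Delta_1F>0$, then $w(s)>t$. By the symmetry of $\xi_1$,
$$\int\mathbb E(\Delta_1F)^2\le2\int\mathbb E\,G^2\mathbf 1\{G\ge4\omega\}+32\omega^2\,\Gamma(t).$$
Since $F\ge h/2$ on $\{w>t+h\}$, (9) and (10) give
$$\Gamma(t+h)\le\frac{C(\epsilon h+b^2\ell^d)}{h^2(1+b^2/\ell^2)} .$$
The right side is at most $(\ell/2)^d$ for
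$$h=C'\Big(\frac\epsilon{b^2\ell^{d-2}}+\min(b,\ell)\Big).$$
This $h$ is at least $8\omega$ when $C'$ is large, because $\sigma\le\min(b,\ell)$.

Apply this successively with $\ell=2M,M,M/2,\dots$ for as long as $\ell\ge\sigma$. Each step raises the level by $h+\omega$. Since $d\ge3$, the terms containing $\epsilon$ form a geometric series. We reach $\Gamma(t_1)\le\sigma^d$ with
$$t_1\le C\big(\eta+b\log_+(M/b)\big).$$
In particular, $\{w>t_1\}$ fills at most $1/8$ of any ball of radius $\sigma$.

**Step 2: reduce it to measure $\sigma^d/k$.** Put $t=t_1+\omega$ and $h=C(\sigma+\epsilon/(\lambda\sigma^d))$. Suppose that $\Gamma(t+h)>\sigma^d/k'$ for some finite $k'\le k$. Choose $X\subset\{w>t+h\}$ of measure $\sigma^d/k'$, and let $p(s)=\Pr(s+\xi_1\in X)\le1/k'$.

One of the first $k'$ perturbations hits $X$ with probability at least $k'p(s)/2$. Moreover, $\int_{\{w\le t\}}p\ge7|X|/8$. Thus $G=h$ on a set of pairs $(s,\xi)$ of measure at least $7\sigma^d/16$. Inequality (9) gives
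$$\tfrac7{32}\lambda h^2\sigma^d\le2\epsilon h+2\lambda\omega^2\sigma^d,$$
which is false for large $C$. So $\Gamma(t_2)\le\sigma^d/k$ for $t_2=t+h$. If $k=\infty$, this says $w\le t_2$, and we skip Step 3.

**Step 3: remove the remainder.** Let $t_3=t_2+5\omega+2/(\lambda k)$ and $X=\{w>t_3\}$. Differentiate the objective at $u-\tau\mathbf 1_X$ from the right at $\tau=0$. The derivative of the squared loss is at most $2|X|$.

A penalty term can have positive derivative only if it selects a pair with exactly one endpoint in $X$, along which $u$ and $w$ change in opposite directions. For such a pair $|\Delta u|\le\omega$. The tuples meeting $X$ at $s$ have measure $|X|$, and those meeting it at a perturbed point have measure at most $k|X|$. The positive derivatives therefore total at most $4\lambda\omega k|X|$.

Now consider tuples in which exactly one perturbed point lies in $X$, while $s$ and all other perturbed points lie in $\{w\le t_2\}$. Their measure is at least
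$$k|X|\cdot\tfrac78\big(1-\tfrac1{8k}\big)^{k-1}\ge\tfrac34k|X| .$$
In each such tuple, the point in $X$ is the unique maximizer of $u$. The derivative of $(D^+u)^2$ is then at most $-2(t_3-t_2-\omega)$. Minimality requires
$$0\le|X|\Big(2+4\lambda\omega k-\tfrac32\lambda k(t_3-t_2-\omega)\Big)=-|X|(1+2\lambda\omega k).$$
Hence $X$ is null.

**Conclusion.** We have shown that $M/2\le C(\eta+b\log_+(M/b))$. Since $b\log_+(M/b)\le\sqrt{bM}$, it follows that $M\le C'\eta$.

It remains to choose the parameters. If $k\ge\epsilon^{-1/(d+1)}$, take $\lambda=1$ and $\sigma=\epsilon^{1/(d+1)}$. Otherwise take
$$\sigma=(k\epsilon)^{1/d},\qquad\lambda=\eta_k(\epsilon)^2/\sigma^2\ge1 .$$
In both cases the hypotheses of the theorem hold, and each of the three terms of $\eta$ is at most $\eta_k(\epsilon)$. ∎
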